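\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}
\title{Order-Optimal Transmission Windows for Symmetric EPONs at Every Reach, with Heavy-Traffic Delay Laws at Short and Long Reach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the minimum mean waiting time $W^*$ of an Ethernet Passive Optical Network (EPON) over all rules for ordering, timing and sizing transmission windows, including predictive rules. There are $N\ge2$ identical users with Poisson arrivals of unit-length packets. The load is $1-\eps\ge1/2$, the guard interval is $G$, and the common round-trip time is $R$. We prove that, within absolute constant factors,
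\[
W^*\asymp\frac{1+(N-1)G}{2\eps}+\min\left\{R,\ \sqrt{NR\log\Big(2+\frac{N}{\eps^2R}\Big)},\ \frac N\eps\right\}.
\]
As $\eps\to0$, we find the exact leading term when $R\gg N/\eps^2$, where static time division is asymptotically optimal. We also find it when $R\ll N/\eps^2$, under a side condition that holds whenever $N$ or $G$ is fixed. For fixed $N$, $G$ and $R$, gated-limited service with any window limit exceeds the optimum in heavy traffic by a factor of at least $(1+(3N-1)G)/(1+(N-1)G)$, which is about three when $N$ and $NG$ are large. The policies that attain our bounds have a maximum window size. They guarantee each disciplined user a mean waiting time bounded independently of $R$ and of what malicious users do.
\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} an Ethernet Passive Optical Network (EPON), $N$ optical network units (ONUs) share one upstream channel to an optical line terminal (OLT). An ONU may transmit only in a transmission window (TW) granted by the OLT. Each TW ends with a REPORT message and is followed by a guard time. The OLT learns about a buffer only through these TWs, and it can act on what it learns only one round-trip time later.

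The sizes of the TWs govern the delay. Small TWs spend the channel on guard times, and large TWs keep the other ONUs waiting. A TW that covers only reported packets is never wasted, but every packet in it has waited for a REPORT and then for a round trip. A TW that anticipates unreported packets avoids this wait, at the risk of being partly empty.

Huang, Ye, Lee and Hu \cite{huang} asked for the optimum TW, meaning one that keeps the delay of disciplined users small while restraining malicious users. They studied gated-limited service, in which the TW size is the smaller of the reported backlog and a limit $M$, and they gave a rule for selecting $M$. Their analysis neglects propagation delay and treats the TWs of different ONUs as independent. The aim of this paper is to answer their question over all bandwidth allocation policies, with propagation delay, and with no independence assumption. We keep their identical Poisson users, and we take packets of equal length, as their numerical study does.

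\subsection{Previous Works Related to Window Sizing with Delayed Reports}
Fixed, gated, limited and credit-based TWs were compared by simulation in \cite{ipact}. Later proposals include traffic prediction \cite{luo}, multi-thread polling \cite{song,mercian} and GATE-driven scheduling \cite{antunes}. The delay of gated service with propagation delay was analyzed in \cite{aurzada}, and the heavy-traffic delay of two-phase gated polling in \cite{mei}. These works evaluate particular policies. In polling theory, exhaustive service and cyclic order have optimality properties in symmetric systems \cite{lnt}, but there the server sees the queue it is serving without delay.

Running an ideal scheduler on delayed arrivals is the idea of policy tracking \cite{tracking}, and our policy uses it. By itself, such a replay makes every packet wait for the whole lag.

A single queue whose service must be booked in advance is a mirror image of the lost-sales inventory model with a lead time. In that model, base-stock policies are asymptotically optimal for large penalties \cite{huh}, constant orders are asymptotically optimal for long lead times \cite{goldberg,xin}, and the two compete in an intermediate scaling \cite{reiman}. Recent constant-factor guarantees for continuous review appear in \cite{hu,tong}. These results suggest the regimes found below, and we borrow the Jensen argument of \cite{xin}. They concern one stock that is always observed. In an EPON, $N$ queues share a channel, and every service opportunity and every observation costs a guard time on that channel.

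In summary, we know of no earlier work that determines the minimum delay of an EPON with propagation delay, even within a constant factor.

\subsection{Our Approach and Contributions}
For the lower bounds, we count the guard intervals through which a packet must wait, and the backlog needed to keep advance grants from being wasted. We then show that these costs add. For the upper bounds, the OLT replays the reported arrivals through a virtual polling system and mixes in a thin stream of dummy packets. The dummies let the grants run ahead of the reports, which reduces the cost of the lag from linear to roughly its square root.

Let $1-\eps\ge1/2$ be the load, $G$ the guard interval and $R$ the round-trip time. For identical Poisson users with unit-length packets, our contributions are as follows.
\begin{enumerate}[{1.}]
\item We determine the minimum mean waiting time within absolute constant factors for all $N\ge2$, $G>0$ and $R\ge0$ (Theorem~\ref{th:order}).
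\item We find its exact leading term as $\eps\to0$ on both sides of the scale $R=N/\eps^2$ (Theorem~\ref{th:sharp}). The short-reach formula needs a side condition, which holds if $N$ or $G$ is fixed. At the scale $R\asymp N/\eps^2$ itself we obtain only the order.
\item We show that no limit $M$ makes gated-limited service optimal in heavy traffic for fixed $N$, $G$ and $R$, and that its loss is unbounded as $R$ grows (Theorem~\ref{th:guard} and Section~IV-D). Our policy avoids these losses and still protects disciplined users (Theorem~\ref{th:replay}).
\end{enumerate}

Section II describes the sources of delay and lists the notation. Section III defines the model and proves lower bounds. Section IV constructs the policies and determines the minimum delay. Section V concludes, and the appendices prove the two sharp lower bounds.

\section{Motivation and Overview}
The analysis in \cite{huang} splits the buffer of an ONU into a queue outside a gate and a queue inside it. A packet inside the gate has been reported, yet it waits through one more vacation. When there are many ONUs and the cycles are regular, a packet spends about half a cycle outside the gate and a whole cycle inside. Tuning $M$ cannot remove the inner queue. To remove it, the OLT must grant time for packets that it has not yet heard about.

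The following informal argument indicates the price of doing so. During one round trip, an ONU receives about $R/N$ packets, with a standard deviation of about $\sqrt{R/N}$. The mean can be granted in advance. In heavy traffic almost no granted time may be wasted, so the buffer must hold a reserve of several standard deviations. By Little's law, this costs a delay of order $\sqrt{NR}$, up to a logarithmic factor. Once the reserve reaches $1/\eps$ packets, it is as large as the random backlog under a static schedule, and the reports lose their value. This happens when $R$ is of order $N/\eps^2$.

Time is measured in packet transmission times, and logarithms are natural. We use the following notation.
\begin{description}[\IEEEsetlabelwidth{$A_i(s,t]$}]
\item[$\rho,\ \eps$] Offered load, and $\eps=1-\rho$
\item[$\lambda$] Arrival rate of one ONU, $\lambda=\rho/N$
\item[$G$] Guard interval, which includes the REPORT
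\item[$R,\ r$] Round-trip time, and $r=\lambda R$
\item[{$A_i(s,t]$}] Number of arrivals at ONU $i$ in $(s,t]$
\item[{$S_i(s,t]$}] Number of slots of ONU $i$ that begin in $(s,t]$
\item[$Q_i(t)$] Number of packets waiting at ONU $i$, and $Q=\sum_iQ_i$
\item[$\Pi_x$] A Poisson random variable with mean $x$
\end{description}
Our results are expressed through
\begin{align*}
W_0&=\frac{1+(N-1)G}{2\eps}, &
\Psi&=\min\left\{R,\sqrt{NR\log\Big(2+\frac N{\eps^2R}\Big)},\frac N\eps\right\},\\
W_\infty&=\frac{\big(\sqrt N+\sqrt{(N-1)G}\big)^2}{2\eps}, &
B&=\sqrt{NR\log\frac N{\eps^2R}}\quad(\text{for }\eps^2R<N).
\end{align*}
We set $\Psi=B=0$ when $R=0$. The relation $x\asymp y$ means that $x/y$ lies between two positive absolute constants, and $x\sim y$ means that $x/y\to1$. Since $r\le R/N\le2r$ for $\rho\ge1/2$,
\begin{equation}\label{eq:psi}
\lambda\Psi\asymp\min\{r,\sqrt{r\ell},1/\eps\},\qquad \ell=\log\big(2+1/(\eps^2r)\big).
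\end{equation}

\section{Modeling of EPONs with Arbitrary Window Policies}
Events at an ONU are dated by adding its one-way propagation delay, so waiting times exclude propagation. Our assumptions are the following.
\begin{itemize}
\item[A1.] There are $N\ge2$ ONUs with independent Poisson arrivals of rate $\lambda$, and $1/2\le\rho<1$. Packets have unit length. Buffers are infinite, first-in-first-out and initially empty.
\item[A2.] A TW has an owner, a start time $s$ and an integer size $k\ge0$. Its slots begin at $s,\dots,s+k-1$. A slot carries a packet if the owner has one waiting when the slot begins, and is wasted otherwise. The owner generates a REPORT at time $s+k$, and the guard interval $[s+k,s+k+G)$ follows, where $G>0$. The intervals $[s,s+k+G)$ of different TWs are disjoint.
\item[A3.] Each TW is a measurable function of an independent random seed and of what was sent in earlier TWs. The TWs that start by time $t$, including their sizes, depend only on the seed and on what was sent by time $t-R$, where $R\ge0$.
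\end{itemize}
A \emph{policy} is any rule that satisfies A2 and A3. It may know all the parameters, visit the ONUs in any order, leave the channel idle and have many grants outstanding. The lower bounds allow a REPORT to describe the whole past of its ONU. The upper bounds need only the queue length. In accordance with Little's law, the mean waiting time of a policy is
\[
W=\limsup_{T\to\infty}\frac1{\rho T}\int_0^TE[Q(t)]\,dt ,
\]
and $W^*$ is the infimum of $W$ over all policies. The mean waiting time at one ONU is defined in the same way from $Q_i$ and $\lambda$.

Let $\mathcal F_t$ be generated by the seed and the arrivals up to time $t$. By A3, the TWs that start by time $t$ are $\mathcal F_{t-R}$-measurable.

For the lower bounds, fix a policy with $W<\infty$. Since $Q(t+u)\ge Q(t)-u-1$, we have $E[Q(t)]=O(\sqrt t)$. In particular, every ONU receives infinitely many TWs almost surely, and packets are sent at rate $\rho$. The policy need not have a steady state, so we write
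\[
\av Y=\lim_T\frac1T\int_0^TE[Y(t)]\,dt ,
\]
with the limit taken along a fixed ultrafilter as $T\to\infty$. For a process indexed by an ONU, $\av{Y_i}$ also averages over $i$. This functional is linear and positive, so the inequalities of Markov and Jensen apply. It is invariant under time shifts of $Y$ whenever $E|Y(t)|=o(t)$. We put $q=\av{Q_i}\le\lambda W$.

\subsection{Delay Caused by Guard Intervals}
Let $V(t)$ be $Q(t)$ plus the remaining transmission time of the packet on the channel. Then $\av V\le\rho(W+1/2)$. Let $I(t)$ indicate that no packet is being sent, and let $J(t)$ indicate a guard interval. Thus $J\le I$ and $\av I=\eps$. The next lemma is a one-sided form of work decomposition \cite{boxma}, applied above a level $v$.

\begin{lemma}\label{lem:drift}
For every $v\ge0$,
\begin{equation}\label{eq:drift}
\eps\av{(V-v)^+}\ge\frac\rho2\av{\ind{V\ge v}}+\sup_{K}\av{J\min\{(V-v)^+,K\}}.
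\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $h(0)=0$ and $h'(x)=\min\{(x-v)^+,K\}$. Then
\[
h(x+1)-h(x)\ge h'(x)+\tfrac12\ind{v\le x\le v+K-1}.
\]
The process $V$ jumps by one at rate $\rho$ and decreases at rate $1-I$. Since $E[h(V(T))]\le KE[V(T)]=o(T)$,
\[
0=\av{\rho\big(h(V+1)-h(V)\big)-(1-I)h'(V)}
\ge-\eps\av{h'(V)}+\av{Jh'(V)}+\frac\rho2\av{\ind{v\le V\le v+K-1}}.
\]
Use $h'(V)\le(V-v)^+$ and let $K\to\infty$. By Markov's inequality, $\av{\ind{V>v+K-1}}\to0$.
\end{IEEEproof}

Call a policy \emph{gated} if it visits the ONUs cyclically and sends each packet in a TW that starts at least $R$ after a REPORT that counted the packet. Gated-limited service is a gated policy for every $M\le\infty$, in both its REPORT-driven and its cyclic GATE-driven form.

\begin{theorem}\label{th:guard}
Under A1--A3, every policy has $W\ge W_0-1/2$. Every gated policy has
\begin{equation}\label{eq:gated}
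W\ge\max\left\{R,\ \frac{1+(3N-1)G}{2\eps}-\frac12\right\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Fix a time $u$, and number the TWs whose REPORTs are generated at or after $u$ by $0,1,2,\dots$. Let $j_i(u)$ be the number of the first one owned by ONU $i$. A packet that arrives at ONU $i$ at time $u$ waits through at least $n_i(u)=\min\{j_i(u),N-1\}$ complete guard intervals. The numbers $j_1(u),\dots,j_N(u)$ are distinct, so $\sum_in_i(u)\ge N(N-1)/2$.

By A3, inserting an extra arrival at ONU $i$ at time $u$ changes no TW up to and including number $j_i(u)$. It therefore does not change $n_i(u)$. The Mecke formula for Poisson processes \cite{last} gives
\begin{equation}\label{eq:mecke}
E\Big[\sum_{\text{arrivals }(i,u),\ u\le T}n_i(u)\Big]=\lambda\int_0^TE\Big[\sum_in_i(u)\Big]du\ge\rho T\,\frac{N-1}2 .
\end{equation}

Call a packet regular if it waits at most $\sqrt K$ and $V\le K$ throughout its wait. Packets that wait longer than $\sqrt K$ arrive at mean rate at most $\rho W/\sqrt K$. Any other irregular packet, arriving at time $u$, has $V(u-)+1+\sum_iA_i(u,u+\sqrt K]>K$. Such packets arrive at mean rate at most $(\av V+1+\sqrt K)/K$. Both rates vanish as $K\to\infty$, and $n_i(u)$ is bounded. At all times, $\min\{V,K\}$ is at least the number of regular packets waiting. Hence (\ref{eq:mecke}) yields
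\[
\sup_K\av{J\min\{V,K\}}\ge\rho G(N-1)/2 .
\]
Lemma~\ref{lem:drift} with $v=0$ now gives $\av V\ge\rho W_0$, which proves the first claim.

Under a gated policy, the numbers $j_i(u)$ form a permutation of $0,\dots,N-1$, and the packet is not sent before TW number $j_i(u)+N$. Repeating the argument with $n_i(u)=j_i(u)+N$ replaces $N-1$ by $3N-1$. Every packet also waits at least $R$.
\end{IEEEproof}

\subsection{Delay Caused by Late Reports}
We need a lower bound on $g(z)=E[(r-\Pi_r-z)^+]$. For an integer $1\le n\le r$, Stirling's inequality gives
\[
Pr\{\Pi_r=n\}\ge\frac1{e\sqrt n}\exp\Big[-\int_n^r\log\frac rx\,dx\Big]\ge\frac1{e\sqrt r}\exp\Big[-\frac{(r-n)^2}{2n}\Big].
\]
Suppose that $z\ge0$ and $y=z+3\sqrt r\le r/2$. At least $\sqrt r$ integers $n$ satisfy $z+\sqrt r\le r-n\le y$. Summing over them, we obtain
\begin{equation}\label{eq:g}
g(z)\ge\frac{\sqrt r}e\exp\Big[-\frac{y^2}{2(r-y)}\Big].
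\end{equation}

\begin{lemma}\label{lem:stale}
There is an absolute constant $c>0$ such that every policy has $W\ge c\Psi$.
\end{lemma}
\begin{IEEEproof}
Let $0<u\le R$. We have
\begin{align*}
Q_i(t)&\ge\big(A_i(t-u,t]-S_i(t-u,t]\big)^+,\\
Q_i(t)&\ge\big(A_i(t-R,t]+Q_i(t-R)-S_i(t-R,t]\big)^+ .
\end{align*}
On each right-hand side, the arrival count is independent of the other terms, which are $\mathcal F_{t-R}$-measurable. The channel is shared, so $\av{S_i(t-u,t]}\le u/N$. As in \cite{xin}, Jensen's inequality gives
\[
q\ge E[(\Pi_{\lambda u}-u/N)^+],\qquad q\ge E[(\Pi_r+q-R/N)^+].
\]
Use $1/\rho\le1+2\eps$ in the first inequality, and $a^+=a+(-a)^+$ in the second. We get
\begin{align}
q&\ge E[(\Pi_x-x-2\eps x)^+]\quad\text{for }0<x\le r,\label{eq:j1}\\
g(q)&\le R/N-r\le2\eps r.\label{eq:j2}
\end{align}

For $x\le1/4$, the right side of (\ref{eq:j1}) is at least $(1-e^{-x})/2\ge x/4$. So $q\ge\min\{r,1/4\}/4$. For $x\ge1/4$, H\"older's inequality with the central moments $x$ and $x+3x^2$ gives $E|\Pi_x-x|\ge\sqrt{x/7}$. The right side of (\ref{eq:j1}) is then at least $\sqrt x/6-2\eps x$. Taking $x=\min\{r,(24\eps)^{-2}\}$ when this is at least $1/4$, we conclude that in all cases
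\begin{equation}\label{eq:nolog}
q\ge c_1\min\{r,\sqrt r,1/\eps\}
\end{equation}
for an absolute constant $c_1>0$.

By (\ref{eq:psi}), this proves the lemma unless $r\ge144$ and $\eps^2r$ is below a small absolute constant. In that case we are done if $q\ge r/4$. Otherwise $y=q+3\sqrt r\le r/2$, and (\ref{eq:g}) and (\ref{eq:j2}) give $y^2\ge r\log\big(1/(2e\eps\sqrt r)\big)$. Since $\eps^2r$ is small, $q=y-3\sqrt r$ is at least a constant multiple of $\sqrt{r\ell}$.
\end{IEEEproof}

\section{Optimum Transmission Windows}
We now construct policies that meet the lower bounds. We use two standard facts about a Poisson process $P$ of rate $a$:
\begin{equation}\label{eq:sup}
E\sup_{u\ge0}\,[P(u)-bu]=\frac a{2(b-a)}\quad(b>a),\qquad
E\sup_{u\ge0}\,[bu-P(u)]\le\frac a{2(a-b)}\quad(0\le b<a).
\end{equation}
The first is the Pollaczek--Khinchine formula. The second holds because $\exp[\theta(bu-P(u))]$ is a supermartingale for $\theta=2(a-b)/a$.

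\subsection{The Replay Policy}
Fix $0<\gamma\le1/8$ and set
\begin{gather*}
\kappa=1+(N+1)G,\qquad H=\max\Big\{\frac\kappa{\gamma\eps},\ \gamma R\Big\},\qquad H'=H-\kappa,\\
\nu=\Big\lfloor\frac RH\Big\rfloor+1,\qquad\delta=\frac{\gamma\eps}N,\qquad M=\Big\lceil\frac G{\gamma\eps}\Big\rceil .
\end{gather*}
Note that $2\eps W_0\le\kappa\le6\eps W_0$. Frame $n\ge0$ is the interval $[nH,(n+1)H)$. The OLT proceeds as follows.
\begin{enumerate}[{Step 1:}]
\item Give ONU $i$ a TW of size zero at time $t_{i,n}=nH+1+iG$. Its REPORTs and the packets received reveal the count $A_i(t_{i,n-1},t_{i,n}]$. To start the procedure, the OLT extends $A_i$ to negative times by a fictitious Poisson history.
\item Create $A_i(t_{i,n-\nu-1},t_{i,n-\nu}]$ \emph{replayed tokens} for ONU $i$, dated independently and uniformly in frame $n$. Add \emph{dummy tokens} from an independent Poisson process of rate $\delta$.
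\item Feed the tokens to a virtual polling system, in which a token dated $y$ arrives at virtual time $yH'/H$. The virtual server visits the $N$ queues cyclically, with unit service times and switchover time $G$. It leaves a queue when the queue is empty or $M$ tokens have been served.
\item If a virtual service at queue $i$ starts at $nH'+x$, where $0\le x<H'$, give ONU $i$ a slot at time $nH+\kappa+x$. The slots that come from the same visit and the same frame form one TW.
\end{enumerate}

The TWs of Step 1 and their guard intervals fill $[t_{1,n},nH+\kappa)$. The TWs of Step 4 are at least $G$ apart, and the last guard interval of frame $n$ ends before $t_{1,n+1}$. Thus A2 holds. The TWs of Step 4 in frame $n$ depend only on tokens of frames up to $n$. These are determined by what was sent up to time $t_{N,n-\nu}<nH+\kappa-R$, so A3 holds. No TW is larger than $M$.

Let $P_i$ and $D_i$ count the replayed and the dummy tokens of ONU $i$. They are independent Poisson processes of rates $\lambda$ and $\delta$. Let $U_i(t)$ be the number of its tokens dated at most $t$ whose slots begin after $t$. A virtual service that starts at virtual time $w$ produces a slot in $(wH/H',\,wH/H'+\kappa]$. In particular, no slot precedes its token, and so
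\[
S_i(s,t]\ge P_i(s,t]+D_i(s,t]-U_i(t).
\]
Since $Q_i(t)=\sup_{0\le s\le t}\big(A_i(s,t]-S_i(s,t]\big)$, we obtain
\begin{equation}\label{eq:split}
Q_i(t)\le U_i(t)+Z_i(t),\qquad Z_i(t)=\sup_{0\le s\le t}\big(A_i(s,t]-P_i(s,t]-D_i(s,t]\big).
\end{equation}
The \emph{tracking error} $Z_i$ does not involve the other ONUs.

\subsection{Chernoff Bound of the Tracking Error}
\begin{lemma}\label{lem:track}
Let $\sigma=\sqrt{\lambda(R+2H)}+2\sqrt{\lambda H}$ and $\Lambda=\log\big(2+2(\sigma+1)/(\delta H)\big)$. For all $i$ and $t$,
\begin{equation}\label{eq:track}
E[Z_i(t)]\le\zeta:=\min\Big\{\lambda(R+2H),\ \ \frac{2\lambda}\delta+1,\ \ \sigma\sqrt{2\Lambda}+\Lambda+4(\sigma+1)\Big\}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $X(t)=A_i(t_{i,-\nu-1},t]-P_i(0,t]$ be the number of arrivals not yet replayed. It is nonnegative because $t_{i,n-\nu}\le nH$. The variable $X(nH)=A_i(t_{i,n-\nu-1},nH]$ is Poisson, with a mean $m\le\lambda(R+2H)$ that does not depend on $n$. Moreover $E[X(t)]=m$ for all $t\ge0$. Therefore
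\begin{equation}\label{eq:EZ}
E[Z_i(t)]=E\sup_{0\le s\le t}\big(m-X(s)-D_i(s,t]\big).
\end{equation}
This is at most $m$, which gives the first bound. For the second, compare each of $A_i$ and $P_i+D_i$ with a line of slope $\lambda+\delta/2$ and apply (\ref{eq:sup}).

For the third, let $Y_n$ be the supremum of $m-X(s)$ over frame $n$. Then
\[
Y_n\le\big(m-X(nH)\big)+\sup_{u\le H}\big(\lambda u-A_i(nH,nH+u]\big)+\sup_{u\le H}\big(P_i(nH,nH+u]-\lambda u\big).
\]
By the Chernoff bound and Doob's inequality, the three terms exceed $\sqrt{2mx}$, $\sqrt{2\lambda Hx}$ and $\sqrt{2\lambda Hx}+x$, respectively, with probability at most $e^{-x}$ each. Hence
\[
Pr\{Y_n>\sigma\sqrt{2x}+x\}\le3e^{-x}.
\]
Let $t$ lie in frame $n$, and put $K=e^\Lambda\ge2$. Apply this bound to $Y_{n-j}$ with $\Lambda+x+j/K$ in place of $x$. The failure probabilities sum to at most $3e^{-x}/\big(K(1-e^{-1/K})\big)\le4e^{-x}$. Also $\sqrt{2(\Lambda+y)}\le\sqrt{2\Lambda}+y$ for $y\ge0$, and $(\sigma+1)/K\le\delta H/2$. So, with probability at least $1-4e^{-x}$,
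\[
Y_{n-j}\le\sigma\sqrt{2\Lambda}+\Lambda+(\sigma+1)\Big(x+\frac12\Big)+(j-1)^+\frac{\delta H}2\qquad\text{for all }0\le j\le n.
\]
A time $s\le t$ in frame $n-j$ has $t-s\ge(j-1)^+H$. Since $\int_0^\infty\min\{1,4e^{-x}\}dx<5/2$,
\[
E\sup_{0\le s\le t}\big(m-X(s)-\delta(t-s)/2\big)\le\sigma\sqrt{2\Lambda}+\Lambda+3(\sigma+1).
\]
Finally, $E\sup_s\big(\delta(t-s)/2-D_i(s,t]\big)\le1$ by (\ref{eq:sup}). Add the last two bounds and use (\ref{eq:EZ}).
\end{IEEEproof}

\begin{theorem}\label{th:replay}
(a) Under A1, the replay policy has
\begin{equation}\label{eq:replay}
W\le\Big(\frac1{1-3\gamma}+8\eps\Big)\frac{W_0}\rho+\frac\zeta\lambda .
\end{equation}
(b) Suppose that ONU $i$ has Poisson arrivals of rate $\lambda$ and reports truthfully. Whatever the other ONUs report or send in their own TWs, the mean waiting time at ONU $i$ is at most $CN(1+G)/(\gamma\eps)$, where $C$ is an absolute constant.
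\end{theorem}
\begin{IEEEproof}
The tokens of a disciplined ONU reach the virtual system as a Poisson process of rate $\lambda'=(\lambda+\delta)H/H'$. With $\rho'=N\lambda'$, our parameters give $1-\rho'\ge(1-2\gamma)\eps$. Let $L_i$ be the upper limit of the time-averaged mean number of tokens waiting in virtual queue $i$. A token is counted in $U_i$ during its rescaled virtual wait and for at most $\kappa$ longer. By (\ref{eq:split}), the mean waiting time at ONU $i$ is at most
\begin{equation}\label{eq:Wi}
\big(L_i+(\lambda+\delta)\kappa+\zeta\big)/\lambda .
\end{equation}

We prove (b) first. Visits to virtual queue $i$ start at most $N(M+G)$ apart. Let $\mu=M/(N(M+G))\ge(1-\gamma\eps)/N$. If tokens wait at this queue throughout an interval of length $u$, then at least $\mu u-2M$ services start there during the interval. By (\ref{eq:sup}),
\[
L_i\le2M+\frac{\lambda'}{2(\mu-\lambda')}\le2M+\frac1\eps .
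\]
Substituting this and $\zeta\le2/(\gamma\eps)+1$ into (\ref{eq:Wi}) proves (b).

In (a), the virtual system is a symmetric $M$-limited polling system with independent Poisson inputs. Put $a=\rho'G/(1-\rho')$, so that $a/M\le\gamma/(1-2\gamma)<1$. The system is therefore ergodic, and $a$ is the mean number of services in a visit \cite{fricker}. Its mean wait $w=L_i/\lambda'$ is finite by (b). We bound $w$ as in \cite{fuhrmann}. Let $l_j$ be the mean number of tokens left in a queue by the $j$-th departure of a visit, counted as zero when there is no such departure. The mean number left at the end of a visit is $l_M$, so the pseudo-conservation law \cite{boxma} reads
\[
w=\frac{\rho'+(N-\rho')G}{2(1-\rho')}+\frac{l_M}{\lambda'} .
\]
Since $\lambda'<1$, we have $l_1\ge\dots\ge l_M$. A departure leaves $\lambda'(w+1)$ tokens on average, so $Ml_M\le\sum_jl_j=a\lambda'(w+1)$. It follows that
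\[
w+1\le\frac1{1-a/M}\Big(\frac{1+(N-1)G}{2(1-\rho')}+\frac{G+1}2\Big)\le\frac{W_0}{1-3\gamma}+G+1 .
\]
The expression (\ref{eq:Wi}) is at most $(w+\kappa)/\rho+\zeta/\lambda$, and $G+1+\kappa\le8\eps W_0$. This proves (a).
\end{IEEEproof}

\subsection{Minimum Mean Waiting Time}
\begin{theorem}\label{th:order}
Under A1--A3, for all $N\ge2$, $1/2\le\rho<1$, $G>0$ and $R\ge0$,
\[
W^*\asymp W_0+\Psi .
\]
The replay policy with $\gamma=1/8$ attains this order.
\end{theorem}
\begin{IEEEproof}
Since $W_0\ge1$, Theorem~\ref{th:guard} gives $W^*\ge W_0/2$. With Lemma~\ref{lem:stale}, this proves the lower bound.

By (\ref{eq:replay}), it remains to show that $\zeta/\lambda=O(W_0+\Psi)$. If $H=8\kappa/\eps$, then $\zeta/\lambda\le R+2H\le10H=O(W_0)$. Otherwise $H=R/8$, and the first two bounds in (\ref{eq:track}) give $\zeta=O(r)$ and $\zeta=O(1/\eps)$. If $r\le\max\{1,\ell\}$, then $r=O(\sqrt{r\ell})$. If $r>\max\{1,\ell\}$, then $\sigma=O(\sqrt r)$ and $\delta H\asymp\eps r$, so $\Lambda=O(\ell)$ and the third bound is $O(\sqrt{r\ell})$. In both cases (\ref{eq:psi}) gives $\zeta=O(\lambda\Psi)$.
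\end{IEEEproof}

In the next theorem, $N$, $G$ and $R$ may all vary with $\eps$.

\begin{theorem}\label{th:sharp}
Assume A1--A3, and consider any sequence of parameters with $\eps\to0$.

(a) If $\eps^2R/N\to0$ and
\begin{equation}\label{eq:side}
\frac{W_0+R}{N\log(1/\eps)}\to\infty,
\end{equation}
then
\[
W^*\sim W_0+B=\frac{1+(N-1)G}{2\eps}+\sqrt{NR\log\frac N{\eps^2R}} .
\]
For each fixed $\gamma$, the replay policy has $\limsup W/W^*\le1+O(\sqrt\gamma)$.

(b) If $\eps^2R/N\to\infty$, then
\[
W^*\sim W_\infty=\frac{\big(\sqrt N+\sqrt{(N-1)G}\big)^2}{2\eps},
\]
and a static cyclic schedule has $W\sim W^*$.
\end{theorem}

Condition (\ref{eq:side}) holds whenever $N$ is bounded or $G$ is bounded away from zero.

\begin{IEEEproof}
The lower bounds are proved in APPENDIX A and APPENDIX B. We prove the upper bounds here.

(a) Fix $\gamma$ and use the third bound in (\ref{eq:track}). By passing to subsequences, we may treat the two values of $H$ separately.

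Suppose that $H=\kappa/(\gamma\eps)$. Then $R=O(W_0)$, and (\ref{eq:side}) gives $\log(1/\eps)=o(\lambda W_0)$. Both $\sigma^2$ and $\lambda H$ have the order of $\lambda W_0$, and $\Lambda=O(\log(1/\eps))$. Hence $\zeta=o(\lambda W_0)$.

Suppose that $H=\gamma R$. Then $W_0=O(R)$, and (\ref{eq:side}) gives $\log(1/\eps)=o(r)$. We have $\sigma=(1+O(\sqrt\gamma))\sqrt r$ and $\Lambda\sim\log\big(1/(\eps\sqrt r)\big)$. Thus $\Lambda\to\infty$ and $\Lambda=o(r)$. Hence $\zeta\le(1+O(\sqrt\gamma)+o(1))\lambda B$.

In both cases (\ref{eq:replay}) gives $W\le(1+O(\sqrt\gamma)+o(1))(W_0+B)$. Now let $\gamma\to0$.

(b) Put $b=(1-1/N)G$ and $\beta=\sqrt b/(1+\sqrt b)$. Give the ONUs in turn TWs of the fixed size
\[
k=\big\lceil G/(\beta\eps)\big\rceil .
\]
Each ONU receives slots at rate $\mu=k/(N(k+G))$, and $\mu-\lambda\ge(1-\beta)\eps/N$. The time covered by its slots up to $t$, minus $\mu t$, is a triangular wave of height $k(1-\mu)$. The queue $Q_i(t)$ is at most $1+\sup_s\big(A_i(s,t]-\mu(t-s)\big)$ plus the distance of this wave from its maximum. By (\ref{eq:sup}),
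\[
W\le\frac1{2(\mu-\lambda)}+\frac{k(1-\lambda)/2+1}\lambda
\le\big(1+O(\eps)\big)\frac N{2\eps}\Big(\frac1{1-\beta}+\frac b\beta\Big)=\big(1+O(\eps)\big)W_\infty .
\]
\end{IEEEproof}

\subsection{Comparison with Gated-Limited Service}
Fix $N$ and $G$, and let $\eps\to0$ with $R=o(\eps^{-2})$. Then $B=o(1/\eps)$, so $W^*\sim W_0$. To leading order, this is the delay of an ideal exhaustive polling system, whose server sees the queue it is serving without delay. That system has a mean cycle time of $NG/\eps$. Reports that are many cycles old therefore cost nothing to leading order.

In the same limit, (\ref{eq:gated}) shows that gated-limited service with any choice of $M$ satisfies
\[
\liminf\frac W{W^*}\ge\frac{1+(3N-1)G}{1+(N-1)G}.
\]
For the values $N=32$ and $G=1.512$ used in \cite{huang}, the right side exceeds $3.02$. For fixed $N$, $G$ and load, the waiting time of a gated policy grows at least linearly in $R$, whereas $W^*=O(N(1+G)/\eps)$ at every reach.

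Theorem~\ref{th:replay}(b) shows that the improvement is compatible with protection against malicious users. A smaller $\gamma$ tightens the heavy-traffic bound when all users are disciplined, and it weakens the guarantee under attack in proportion to $1/\gamma$.

\section{Conclusion}
We treated the choice of transmission windows as an optimization over all policies that respect the guard interval and the round-trip time. For identical Poisson users with unit-length packets and load at least one half, the minimum mean waiting time has the order of $W_0+\Psi$. In heavy traffic it is asymptotic to $W_0+B$ when $R\ll N/\eps^2$ and (\ref{eq:side}) holds, and to $W_\infty$ when $R\gg N/\eps^2$.

We have not determined the leading constant at a fixed load, when $\eps^2R/N$ has a positive finite limit, or when (\ref{eq:side}) fails. The absolute constants were not optimized, and we do not claim that the replay policy improves on gated-limited service at moderate load and short reach. Unequal rates and variable packet lengths are not covered.

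\appendices
\section{Proof of the Lower Bound in Theorem~\ref{th:sharp}(a)}
It suffices to prove the bound along a further subsequence of any given subsequence. If $B=o(W_0)$, it follows from Theorem~\ref{th:guard}. So assume that $W_0=O(B)$. Put
\[
\eta=\eps\sqrt r\to0,\qquad z=\sqrt{2r\log(1/\eta)},
\]
so that $B\sim Nz$. We must have $r/\log(1/\eps)\to\infty$. Otherwise $R$, $B$ and hence $W_0$ would be $O(N\log(1/\eps))$ along a subsequence, contrary to (\ref{eq:side}). Also $1+(N-1)G=O(N\eps z)$ and $\eps z\to0$. These facts give
\begin{equation}\label{eq:scales}
\sqrt r=o(z),\qquad z=o(r),\qquad N\to\infty,\qquad NG/R=o(\eps).
\end{equation}
Fix $0<\gamma<1/2$ and a policy with $W<\infty$. We study the block $[t,t+R]$ for $t\ge R$, and average over $t$. All estimates are uniform in the policy.

1) \emph{Most ONUs Keep a Reserve Throughout the Block:} Define
\[
m_i(s)=Q_i(s-R)+r-S_i(s-R,s].
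\]
This is a right-continuous step function of $s$, and it is $\mathcal F_{s-R}$-measurable. If $F_i$ counts the wasted slots of ONU $i$, then
\begin{equation}\label{eq:balance}
Q_i(s)=m_i(s)+\big(A_i(s-R,s]-r\big)+F_i(s-R,s].
\end{equation}
Let $\tau_i$ be the first time in the block at which $m_i\le(1-\gamma)z$, and let $\tau_i=\infty$ if there is none. Then $\tau_i-R$ is a stopping time. On $\{\tau_i<\infty\}$, the count $A_i(\tau_i-R,\tau_i]$ is Poisson with mean $r$, given the past at $\tau_i-R$. Since $Q_i(\tau_i)\ge0$, (\ref{eq:balance}) implies
\[
E\big[F_i(t-R,t+R]\big]\ge Pr\{\tau_i<\infty\}\,g\big((1-\gamma)z\big).
\]
Slots are wasted at a total rate of at most $\av I=\eps$. The average of the left side is thus at most $2\eps R/N\le4\eta\sqrt r$. By (\ref{eq:g}) and (\ref{eq:scales}),
\[
g\big((1-\gamma)z\big)\ge\sqrt r\,\eta^{(1-\gamma)^2+o(1)} .
\]
Hence $\av{\ind{\tau_i<\infty}}\to0$.

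Let $\Delta_i$ be the oscillation, that is, the supremum minus the infimum, of $A_i(0,s]-\lambda s$ over $[t-R,t+R]$. Doob's inequality gives $E[\Delta_i]=O(\sqrt r)=o(z)$. By (\ref{eq:balance}) and $Q_i\ge0$, throughout the block
\begin{equation}\label{eq:reserve}
Q_i(s)\ge(1-\gamma)z-z\ind{\tau_i<\infty}-\Delta_i .
\end{equation}

2) \emph{Packets Accumulate on Top of the Reserve:} For $s$ in the block, let $a_i(s)$ be the time since the last slot of ONU $i$ began, or $s-t$ if that is smaller or there is no such slot. Then $Q_i(s)=Q_i(s-a_i(s))+A_i(s-a_i(s),s]$, and (\ref{eq:reserve}) gives
\begin{equation}\label{eq:age}
Q_i(s)\ge(1-\gamma)z+\lambda a_i(s)-z\ind{\tau_i<\infty}-2\Delta_i .
\end{equation}
Let $n$ be the number of TWs that meet the block, each taken with its guard interval. For each $i$, the part of the block not covered by slots of ONU $i$ is a union of intervals. Over all $i$ there are at most $n+N$ such intervals, with total length at least $(N-1)R$. An interval of length $x$ contributes at least $x^2/2$ to the integral of $a_i$. By the Cauchy--Schwarz inequality,
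\begin{equation}\label{eq:u}
\frac\lambda R\sum_i\int_t^{t+R}a_i(s)\,ds\ge u:=\frac{\lambda(N-1)^2R}{2(n+N)} .
\end{equation}
Note that $u\le R$.

3) \emph{The Total Backlog Is Nearly Constant on the Block:} For $s<s'$,
\[
V(s')-V(s)=\Big(\sum_iA_i(s,s']-\rho(s'-s)\Big)-\eps(s'-s)+\int_s^{s'}I(x)\,dx .
\]
The oscillation $\Delta_V$ of $V$ over the block therefore satisfies $\av{\Delta_V}\le O(\sqrt R)+2\eps R=o(Nz)$. Let $\Omega_t$ be the event that
\[
\Delta_V+\sum_i\big(z\ind{\tau_i<\infty}+2\Delta_i\big)\le\gamma Nz .
\]
By Markov's inequality, $\av{\mathbf 1_{\Omega_t}}\to1$. Put $v=(1-2\gamma)Nz$. Sum (\ref{eq:age}) over $i$, average over the block and use (\ref{eq:u}). On $\Omega_t$, this shows that $V\ge v+u$ throughout the block.

4) \emph{The Costs Add:} The block contains at least $n-2$ complete guard intervals. On $\Omega_t$ we have $u\le V(t)$, and so
\[
\int_t^{t+R}J\min\{(V-v)^+,R\}\,ds\ge(n-2)Gu\ge\frac{G\lambda(N-1)^2R}2-(N+2)G\,V(t).
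\]
Divide by $R$ and average. Since $\lambda(N-1)\to1$ and $NG/R=o(\eps)$,
\[
\av{J\min\{(V-v)^+,R\}}\ge(1-o(1))\frac{(N-1)G}2-o(\eps)\av V .
\]
We also have $\av{\ind{V\ge v}}\to1$. Lemma~\ref{lem:drift} gives $\av{(V-v)^+}\ge(1-o(1))W_0-o(1)\av V$. Since $V\ge v\ind{V\ge v}+(V-v)^+$,
\[
\av V\ge(1-o(1))\big(W_0+(1-2\gamma)B\big).
\]
Finally $W\ge\av V-1/2$ and $W_0\to\infty$. Letting $\gamma\to0$ completes the proof.

\section{Proof of the Lower Bound in Theorem~\ref{th:sharp}(b)}
We again argue along subsequences. If $G\to\infty$, then $W_\infty\sim W_0$ and Theorem~\ref{th:guard} suffices. So assume that $G$ is bounded. We need only consider sequences of policies with $W\le2W_\infty$, for which $q=O(1/\eps)$.

Let $\omega\ge0$ be the mean rate of wasted slots and $f$ the mean rate of TWs, both per ONU and in the sense of $\av\cdot$. Slots and guard intervals are disjoint, so
\begin{equation}\label{eq:budget}
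\omega+Gf\le\eps/N=\lambda\eps/\rho .
\end{equation}
Pass to a subsequence along which $\omega/(\lambda\eps)\to\alpha\in[0,1]$ and $(1-\lambda)G\to b$. Then $\eps W_\infty/N\to(1+\sqrt b)^2/2$. Since $W\ge Nq$, it suffices to show that $\liminf\eps q\ge(1+\sqrt b)^2/2$.

Fix $\theta>0$, and set $n=\lceil\eps^{-1/2}\rceil$ and $L=\theta/(\lambda\eps^2n)$. Then $\eps\lambda L\to\infty$, and eventually $nL\le R$. Let $Y_i(t)$ be the time in $[0,t]$ covered by slots of ONU $i$, minus $\lambda t$. Define
\[
\hat A_i(t)=A_i(0,t]-\lambda t,\qquad C_i(t)=\max_{t-L\le s\le t}Y_i(s)-Y_i(t),\qquad d=\av{C_i}.
\]
We have $\av{Y_i(t)-Y_i(t-u)}=\omega u$ for each fixed $u\ge0$. For every $s\le t$,
\begin{equation}\label{eq:path}
Q_i(t)\ge\hat A_i(t)-\hat A_i(s)+Y_i(s)-Y_i(t)-1 .
\end{equation}

1) \emph{Separation of the Two Backlogs:} Let $\xi_j=\hat A_i(t)-\hat A_i(t-jL)$, and let $j^*$ be the smallest maximizer of $\xi_j-\omega jL$ over $0\le j<n$. In (\ref{eq:path}), choose $s$ to maximize $Y_i$ over $[t-(j^*+1)L,\,t-j^*L]$. This gives
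\[
Q_i(t)\ge\xi_{j^*}+\big(Y_i(t-j^*L)-Y_i(t)\big)+C_i(t-j^*L)-\Delta-1,
\]
where $\Delta$ is the largest oscillation of $\hat A_i$ over the $n$ intervals $[t-(j+1)L,\,t-jL]$. By Doob's inequality for fourth moments, $E[\Delta]=O(n^{1/4}\sqrt{\lambda L})=o(1/\eps)$.

The index $j^*$ depends only on arrivals in $(t-R,t]$. By A3, it is independent of the path of $Y_i$ up to time $t$. Its law does not depend on $i$ or $t$. Conditioning on $j^*$ and averaging, we obtain
\begin{equation}\label{eq:sep}
q\ge E\Big[\max_{0\le j<n}(\xi_j-\omega jL)\Big]+d-o(1/\eps).
\end{equation}
In particular, $d=O(1/\eps)$. Let $\mathcal B$ be a standard Brownian motion. The functional central limit theorem and Fatou's lemma give
\begin{equation}\label{eq:bm}
\liminf\eps E\Big[\max_{0\le j<n}(\xi_j-\omega jL)\Big]\ge E\Big[\max_{0\le x\le\theta}(\mathcal B(x)-\alpha x)\Big].
\end{equation}
As $\theta\to\infty$, the right side increases to $1/(2\alpha)$. Since $\eps q$ is bounded, $\alpha>0$.

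2) \emph{Backlog Between TWs:} For $s\in[t,t+L]$, let $\tilde C(s)=\max_{t\le s'\le s}Y_i(s')-Y_i(s)$. Then $\tilde C(s)\le C_i(s)$, with equality at $s=t+L$. The function $\tilde C$ rises at rate $\lambda$ outside the slots of ONU $i$. During these slots it falls at rate $1-\lambda$ until it reaches zero.

If $k$ TWs of ONU $i$ start in $[t,t+L]$, then $\tilde C$ has at most $k+1$ rising pieces and $k+1$ falling pieces. The time it spends in $(0,x]$ is thus at most $(k+1)x/(\lambda(1-\lambda))$, and $\av k=fL$. While $\tilde C$ stays at zero, the running maximum of $Y_i$ grows at rate $1-\lambda$. The time spent at zero is therefore
\[
\frac{C_i(t+L)+Y_i(t+L)-Y_i(t)}{1-\lambda},
\]
whose average is at most $2(d+\omega L)=o(L)$. Hence, uniformly in $x\ge0$,
\[
\av{\ind{C_i\le x}}\le\frac{(f+1/L)\,x}{\lambda(1-\lambda)}+o(1).
\]
Integrating the complementary bound over $x$ gives
\[
d\ge(1-o(1))\frac{\lambda(1-\lambda)}{2(f+1/L)} .
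\]
By (\ref{eq:budget}) and $1/L=o(\lambda\eps)$, we have $G(f+1/L)\le\lambda\eps(1-\alpha+o(1))$.

If $b>0$, the boundedness of $\eps d$ forces $\alpha<1$, and $\liminf\eps d\ge b/(2(1-\alpha))$. Combining this with (\ref{eq:sep}) and (\ref{eq:bm}), and letting $\theta\to\infty$, we get
\[
\liminf\eps q\ge\frac1{2\alpha}+\frac b{2(1-\alpha)}\ge\frac{(1+\sqrt b)^2}2 .
\]
If $b=0$, the same conclusion follows from $d\ge0$ and $\alpha\le1$. This completes the proof.

\end{document}
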